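# Efficient One-Pass Estimation of Source Reliability without Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (KDD 2015) showed that their incremental source weights are asymptotically normal, but their analysis treats past truths as known. We remove this assumption and replace the limit theorem by a sharp finite-sample guarantee. Suppose that $S\ge3$ sources report on every item, with independent, centered, sub-exponential errors of bounded standardized density and time-invariant law. The truths are arbitrary and are never revealed. We give a one-pass algorithm with $O(S)$ memory. After a warm-up of absolute constant length and $n$ further items, its estimate of the error variances is exactly unbiased, and its covariance is within a factor $1+O(\log(2n)/n)$ of an explicit matrix $V/n$. The factor depends neither on $S$ nor on the variances. For Gaussian errors, $V/n$ is the Cramér–Rao bound. We also determine the minimax order of the excess error of the aggregated truths.

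## 1. INTRODUCTION

Weather services, stock feeds and flight trackers report conflicting values for quantities that keep changing. Truth discovery combines such reports by learning a weight for each source, ideally the inverse $w_s=1/d_s$ of its error variance. Li et al. [1] proposed a one-pass method, DynaTD, for this task. Their main result, Theorem 4.2, states that the estimated weights are asymptotically normal around the true ones.

Two difficulties remain. First, their proof uses the true errors, whereas an algorithm without ground truth sees only residuals. Second, a limit theorem does not say how much data is needed when the sources are many or very unequal. Classical variance-component methods [2–4] resolve the first difficulty, and their two-stage versions are asymptotically efficient for fixed parameters. To our knowledge, no earlier result gives efficiency in finite samples uniformly over the sources.

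Our contributions, under Assumption A of Section 3.1, are the following.

- We give a one-pass estimator $\hat d_n$ that uses no truths and satisfies, for all $S\ge3$, all variances and all $n\ge1$ after a constant warm-up,
$$\mathbb E\hat d_n=d,\qquad \frac Vn\preceq \operatorname{Cov}(\hat d_n)\preceq\Big(1+\frac{C\log(2n)}n\Big)\frac Vn .$$
A uniform normal approximation and asymptotic normality of the weights follow (Theorem 4.6).
- For Gaussian errors, the leading term $V/n$ cannot be improved (Theorem 4.7).
- After $t$ such items, the mean squared error of the aggregated truth exceeds that of the known-weight average by $O(\min\{1/(tW_2),1/W_1\})$. Here $W_j$ is the total weight without the $j$ best sources. This order is minimax optimal (Theorem 4.8).

Section 2 explains the obstacles, Section 3 gives the method, and Section 4 analyzes it. Sections 5 and 6 discuss related work and conclude.

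## 2. OBSERVATIONS

**Residuals are biased.** Run DynaTD without ground truth, smoothing or decay, with trade-off parameter 1 and a fixed number of objects per timestamp. Up to vanishing prior terms, each weight is the inverse mean squared residual from the running weighted average. Let $W=\sum_s w_s$.

On the event that the weights converge to $w$, the strong law shows that the mean squared residual of source $s$ tends to $d_s-1/W$. This differs from $1/w_s$, so the event has probability zero. This is an instance of the Neyman–Scott phenomenon [5], and it means that the algorithm must change.

**Unbiasedness is not enough.** Grubbs' estimator [2] of $d_1$ averages $(v^1-v^i)(v^1-v^j)$ over pairs of other sources, where $v^s$ is the claim of source $s$. For Gaussian variances $(1,1,1,M)$, its variance per item is at least $4M/9$. Discarding the fourth source gives variance 5.

**The right weights may be unavailable.** If two sources are far better than the rest, learning which is the better one can take arbitrarily many items (see the proof of Theorem 4.8). A uniform analysis therefore cannot assume accurate preliminary weights. With many sources, moreover, a few preliminary weights will be badly wrong by chance.

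## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** An *item* is an object at a timestamp. Items are processed one at a time. For item $t$ we observe
$$v_t=v_t^*\mathbf 1+e_t\in\mathbb R^S,$$
where the truths $v^*_t$ are arbitrary and unobserved.

**Assumption A.** We have $S\ge3$. The errors $e_t^s$ are independent over $s$ and $t$. Their law depends only on $s$, and has mean $0$ and variance $d_s>0$. For some $K\ge1$, each $e_t^s/\sqrt{d_s}$ has density at most $K$ and $L^q$ norm at most $Kq$ for all $q\ge1$.

This includes the Gaussian model of [1]. Reliabilities are constant in time, as in Theorem 4.2 there. The algorithm does not know $K$.

**Notation.** For the analysis, order the sources so that $w_1\ge\dots\ge w_S$, and put
$$W_j=\sum_{s>j}w_s,\qquad \beta=(W_1W_2)^{-1/2},\qquad b_s=d_s+1/W_1 .$$
Note that $b_s\le2d_s$ for $s\ge2$. Call $s$ *heavy* if $w_s>W_2$, and *light* otherwise. Only sources 1 and 2 can be heavy. Since $W_1=w_2+W_2$,
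$$d_s\le 2/W_1\le2\beta\ \ (s\text{ heavy}),\qquad d_s\ge1/W_2\ge\beta\ \ (s\text{ light}).\tag{1}$$

Let $\mathbf 1_s$ be the $s$-th unit vector. A *contrast* is a vector whose entries sum to zero. For a positive vector $y$, write
$$|x|_y^2=\sum_iy_ix_i^2,\qquad \langle A,H\rangle_y=\sum_{i,j}y_iy_jA_{ij}H_{ij},\qquad |A|_y^2=\langle A,A\rangle_y .$$
The Frobenius norm is $|\cdot|_F$ and the $L^q$ norm is $\|\cdot\|_q$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $K$. For a positive vector $u$, define
$$Q(u)=\sum_{i<j}u_iu_j(\mathbf 1_i+\mathbf 1_j)(\mathbf 1_i+\mathbf 1_j)^\top ,$$
which is positive definite because $S\ge3$. Finally, let
$$V=\operatorname{diag}\big(\operatorname{Var}[(e_t^s)^2]\big)+4Q(w)^{-1}.\tag{2}$$

**Task Definition.** Estimate $d$, $w$ and each truth in one pass, storing $O(S)$ numbers.

### 3.2 Proposed Method

**An Unbiased Step.** Given a positive *pilot* vector $y$, put $u_s=1/y_s$ and $U=\sum_su_s$, and let
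$$F_y(v)=\arg\min_f\sum_{i<j}u_iu_j\big((v^i-v^j)^2-f_i-f_j\big)^2 .$$
Thus $F_y(v)=Q(u)^{-1}z$, where $z_i=u_i\sum_ju_j(v^i-v^j)^2$.

This takes $O(S)$ operations. The vector $z$ is obtained from three weighted sums, and $Q(u)=\operatorname{diag}(u_i(U-2u_i))+uu^\top$. We have $U>2u_i$ except possibly at one index. Eliminating all other coordinates leaves two equations, for that coordinate and $u^\top f$.

The next lemma identifies $F_y$ as Rao's minimum norm quadratic unbiased estimator (MINQUE) [3]. For $c\in\mathbb R^S$, let $\mathcal A_c$ be the set of symmetric matrices with diagonal $c$ and zero row sums.

**Lemma 3.1.** *We have $c^\top F_y(v_t)=e_t^\top A(y)e_t$, where $A(y)\in\mathcal A_c$ and $\langle A(y),H\rangle_y=0$ for all $H\in\mathcal A_0$. In particular, $A(y)$ minimizes $|\cdot|_y$ on $\mathcal A_c$. With $A^*=A(d)$,*
$$\mathbb E\,c^\top F_y(v_t)=c^\top d,\qquad \operatorname{Var}\big(c^\top F_y(v_t)\big)=c^\top Vc+2|A(y)-A^*|_d^2 .$$

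*Proof.* Let $\lambda=Q(u)^{-1}c$. Then
$$c^\top F_y(v)=\sum_{i<j}u_iu_j(\lambda_i+\lambda_j)(v^i-v^j)^2 .$$
The matrix of this form has zero row sums, diagonal $Q(u)\lambda=c$, and off-diagonal entries $-u_iu_j(\lambda_i+\lambda_j)$. For $H\in\mathcal A_0$ we get $\langle A(y),H\rangle_y=-\sum_{i,j}(\lambda_i+\lambda_j)H_{ij}=0$.

For $A\in\mathcal A_c$, independence shows that $e_t^\top Ae_t$ has mean $c^\top d$ and variance
$$\sum_ic_i^2\operatorname{Var}[(e_t^i)^2]+2\sum_{i\ne j}d_id_jA_{ij}^2 .$$
At $A^*$, the second term equals $4c^\top Q(w)^{-1}c$. Orthogonality gives the general case. ∎

**Algorithm Flow.** Set $k=5120$. We have not optimized this constant.

> **Algorithm 1**
>
> *Warm-up ($4k$ items).*
> 1. On the first $k$ items, find the two sources $a,a'$ whose claim vectors are closest in $\mathbb R^k$. Set $\pi^s=\mathbf 1_a$ for $s\ne a$, and $\pi^a=\mathbf 1_{a'}$.
> 2. On each of the next three blocks of $k$ items, let $g_s$ be the block average of $(v^s-\sum_j\pi_j^sv^j)^2$. Then reset $\pi^s$ to the probability vector on $j\ne s$ proportional to $1/g_j$. Keep the last $g$, and set $y^{(0)}=g$.
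>
> *For each later item $t=1,2,\dots$*
>
> 3. Output the average $\hat v_t$ of the claims with weights $1/y^{(t-1)}_s$.
> 4. Update the running means
> $$\hat d_t=\frac1t\sum_{i\le t}F_{y^{(i-1)}}(v_i),\quad \bar d_t=\frac1t\sum_{i\le t}F_g(v_i),\quad h_t=\frac1t\sum_{i\le t}(v_i^a-v_i^{a'})^2 .$$
> 5. To form $y_s^{(t)}$, clip $\bar d_{t,s}$ to $[0,h_t]$ if $s\in\{a,a'\}$ and to $[0,\infty)$ otherwise, then add $g_s/\sqrt t$.
> 6. Report $\hat w_{t,s}=1/\hat d_{t,s}$ if $\hat d_{t,s}>0$, and $\hat w_{t,s}=1/y_s^{(t)}$ otherwise.

The vectors $\pi^s$ are stored implicitly, and all leave-one-out averages come from two sums. Memory and time per item are therefore $O(S)$. Step 1 has a one-time cost of $O(S\log S)$ for fixed $k$ [6]. The variance estimates use only differences between claims, so the truths cancel exactly.

## 4. THEORETICAL ANALYSIS

We first show that each pilot coordinate is reasonable in moments. We then show that each source has limited influence on $A(y)$, so that no union bound over sources is needed.

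We use two published facts about a vector $\zeta$ of independent standardized errors.

- **(F1)** [7, Theorem 2]. For each fixed $q\ge2$, $\|x^\top\zeta\|_q\lesssim(\sum_ix_i^2)^{1/2}$ and $\|\zeta^\top M\zeta-\operatorname{tr}M\|_q\lesssim|M|_F$.
- **(F2)** [8, Theorem 1.2]. If $\sum_ix_i^2=1$, then $x^\top\zeta$ has density at most $\sqrt2K$.

**Lemma 4.1.**

*(a) For contrasts, $|x|_b^2\le3|x|_d^2$. For $A\in\mathcal A_c$, $|A|_b^2\le9|A|_d^2$.*

*(b) If $c=\mathbf 1_s$, then $|A^*|_d^2\le12(d_s^2+\beta^2)$. If $c=\mathbf 1_1+\mathbf 1_2$, then $|A^*|_d\le d_1+d_2$.*

*(c) We have $|A^*|_d^2\asymp c^\top Vc$ and $V_{ss}\asymp d_s^2+\beta^2$.*

*Proof.* (a) Cauchy–Schwarz gives $x_1^2=(\sum_{i\ge2}x_i)^2\le W_1|x|_d^2$, and $1/W_1\le d_i$ for $i\ge2$. For matrices, apply the vector bound to rows and then to columns.

(b) Assign the sources other than $s$ alternately, in sorted order, to two groups. Their total weights are at least $W_1/2$ and $W_2/2$. Let $\pi,\pi'$ be the normalized weight vectors of the groups, and put $x=\mathbf 1_s-\pi$ and $x'=\mathbf 1_s-\pi'$. The symmetric part of $xx'^\top$ lies in $\mathcal A_c$, so
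$$|A^*|_d^2\le(d_s+2/W_1)(d_s+2/W_2).$$
By (1), this is at most $9d_s^2$ for light $s$ and at most $12\beta^2$ for heavy $s$. For the second claim, compare with $(\mathbf 1_1-\mathbf 1_2)(\mathbf 1_1-\mathbf 1_2)^\top$.

(c) A standardized error satisfies $\Pr(|\zeta_s^2-1|\le1/(8K))\le1/2$, so $\operatorname{Var}[(e_t^s)^2]\asymp d_s^2$. Now compare (2) with $|A^*|_d^2=\sum_ic_i^2d_i^2+2c^\top Q(w)^{-1}c$. Part (b) then bounds $V_{ss}$ from above. For $\lambda=(1,-1,\dots,-1)$ we have $\lambda^\top Q(w)\lambda\le4W_1W_2$, so Cauchy–Schwarz gives $4(Q(w)^{-1})_{ss}\ge\beta^2$. ∎

**Lemma 4.2 (Warm-up).** *For every $s$, $\|g_s/b_s\|_{512}+\|b_s/g_s\|_{512}\lesssim1$. If source 2 is heavy, then*
$$\Pr(\{a,a'\}\ne\{1,2\})\lesssim(W_2/w_2)^{64}.$$

*Proof.* Put $m=512$, $x_j=w_j/w_2$ and $N=\sum_{j\ge2}x_j=d_2W_1\ge1$.

*The closest pair.* Let $e^j\in\mathbb R^k$ collect the errors of source $j$ in the first block, and let $Z$ be the distance between $e^1$ and $e^2$. If a pair $i<j$ with $j\ge3$ is selected, then $e^j$ lies within $Z$ of $e^i$. The vector $e^j$ is independent of $(e^i,Z)$ and has density at most $(K/\sqrt{d_j})^k$. This event therefore has probability at most $\mathbb E(2KZ/\sqrt{d_j})^k\lesssim x_j^{k/2}$.

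Let $J=\max(a,a')$. Since $(j-1)x_j\le N$,
$$\Pr(J=j)\lesssim Nx_j^{k/2-1}\qquad(j\ge3).$$
If source 2 is heavy, then $N\le2$, and summing proves the second claim. In general, $\mathbb E(d_J/d_2)^m\lesssim N^2$, so $\|d_J\|_m\lesssim d_2N=N^2/W_1$.

*One round of Step 2.* Condition on the earlier blocks. Put $\tau_s=|\pi^s|_d^2$ and write $g_s=(d_s+\tau_s)\chi_s$. By (F2), $\Pr(\chi_s\le x)\lesssim x^{k/2}$. Together with (F1) and $4m<k/2$, this bounds the conditional $L^{4m}$ norms of $\chi_s$ and $1/\chi_s$ by a constant.

Fix $s$, and let all sums run over $j\neq s$. Put $\alpha_j=1/(d_j+\tau_j)$ and $\Lambda=\sum\alpha_j$. By $d_j\alpha_j\le1$ and Cauchy–Schwarz, the new value of $\tau_s$ satisfies
$$\tau_s'=\frac{\sum d_jg_j^{-2}}{(\sum g_j^{-1})^2}\le\frac1\Lambda\Big(\sum\frac{\alpha_j}\Lambda\chi_j^{-2}\Big)\Big(\sum\frac{\alpha_j}\Lambda\chi_j\Big)^2 .$$
Its conditional $L^m$ norm is thus $\lesssim1/\Lambda$.

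Let $\rho$ be the probability vector on $j\ne s$ proportional to $\min(w_j,w_2)$. Its normalizing sum is at least $W_1$, so $\rho_jd_j\le1/W_1$ and $\rho_j\le1/N$. Hence
$$\frac1\Lambda\le\sum\rho_j^2(d_j+\tau_j)\le\frac1{W_1}+\frac1N\sum\rho_j\tau_j .$$
Removing the conditioning gives $\|\tau'_s\|_m\lesssim1/W_1+\max_j\|\tau_j\|_m/N$.

*Conclusion.* Initially $\tau_s\le d_J$, so $\|\tau_s\|_m\lesssim1/W_1$ at the start of the third round. Also $d_s+\tau_s\ge b_s/2$, because $\tau_1\ge1/W_1$ and $d_s\ge1/W_1$ for $s\ge2$. The moment bounds for $\chi_s^{\pm1}$ finish the proof. ∎

Write $T_i(A)=b_i\sum_jb_jA_{ij}^2$, so that $\sum_iT_i(A)=|A|_b^2$.

**Lemma 4.3 (Limited influence).** *Let $q\ge1$, let $y$ be a random positive vector, and put $r_i=\max(y_i/b_i,\,b_i/y_i)$. If $\|r_i\|_{8q}\le L$ for all $i$, then for any random $z_i\ge0$,*
$$\Big\|\sum_iz_iT_i(A(y))\Big\|_q\lesssim L^6\max_i\|z_i\|_{8q}\,|A^*|_d^2 .$$

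*Proof.* Write $A=A(y)$ and $R_i=y_i\sum_jy_jA_{ij}^2$. Let $U_2$ be the sum of the $u_j$ with the two largest omitted. We first prove the deterministic inequality
$$R_i\le2c_i^2y_i^2+2\min(1,u_i/U_2)\,|A|_y^2 .\tag{3}$$
It is trivial if $u_i\ge U_2$, so assume $u_i<U_2\le U-u_i$. With $\lambda=Q(u)^{-1}c$,
$$R_i=c_i^2y_i^2+u_i\sum_{j\ne i}u_j(\lambda_i+\lambda_j)^2 .$$
The $u$-weighted mean of $\lambda_i+\lambda_j$ over $j\ne i$ is $c_i/(u_i(U-u_i))$. Splitting the last sum into mean and variance gives $R_i\le2c_i^2y_i^2+u_i\Gamma$, where
$$\Gamma=\min_x\sum_ju_j(\lambda_j-x)^2=\frac1U\sum_{j<l}u_ju_l(\lambda_j-\lambda_l)^2 .$$
Now use $U_2\le\sum_{p\ne j,l}u_p$ and $(\lambda_j-\lambda_l)^2\le2(\lambda_j+\lambda_p)^2+2(\lambda_l+\lambda_p)^2$. These give
$$U_2\Gamma\le2\sum_{j\ne p}u_ju_p(\lambda_j+\lambda_p)^2\le2|A|_y^2 ,$$
which proves (3).

Next we take moments. By minimality, $|A|_y^2\le\sum_{i,j}r_ir_jb_ib_j(A^*_{ij})^2$. Lemma 4.1(a) gives
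$$\big\||A|_y^2\big\|_{4q}\le9L^2|A^*|_d^2,\qquad \sum_i\|c_i^2y_i^2\|_{2q}\le9L^2|A^*|_d^2 .$$
Partition the sources by their index modulo 3. Each class $I$ has $\sum_I1/b_i\ge W_2/6$, and Cauchy–Schwarz gives
$$\frac1{\sum_Iu_i}\le\frac{\sum_Ir_i/b_i}{(\sum_I1/b_i)^2}.$$
Omitting two sources leaves one class intact, so $\|1/U_2\|_{8q}\le18L/W_2$. Since $u_i\le r_iw_i$,
$$\sum_i\|\min(1,u_i/U_2)\|_{4q}\le2+\sum_{i\ge3}18L^2\frac{w_i}{W_2}\le20L^2 .$$
Thus (3) yields $\sum_i\|R_i\|_{2q}\lesssim L^4|A^*|_d^2$. Finally,
$$\sum_iz_iT_i(A)\le\sum_{i,j}z_ir_ir_jy_iy_jA_{ij}^2\le\Big(\sum_iz_i^2r_i^2R_i\Big)^{1/2}\Big(\sum_jr_j^2R_j\Big)^{1/2}.$$
The inequalities of Hölder and Minkowski complete the proof. ∎

The next lemma shows that the pilot is accurate except in one direction.

**Lemma 4.4.** *Let $t\ge1$, $\varepsilon=t^{-1/2}$, $y=y^{(t)}$ and $\Delta=y-d$.*

*(a) For every $s$, $\|\Delta_s\|_{128}\lesssim\varepsilon(d_s+\beta)$, $\|y_s/b_s\|_{64}\lesssim1$ and $\|b_s/y_s\|_{64}\lesssim1/\varepsilon$.*

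*(b) We can write $\Delta=\delta+\theta(\mathbf 1_1-\mathbf 1_2)$, with $\|\delta_s\|_{64}\lesssim\varepsilon b_s$ and $\|\theta\|_{64}\lesssim\varepsilon\beta$.*

*Proof.* Apply (F1) conditionally on the warm-up. Then apply Lemma 4.3 to the pilot $g$, with $z_i=1$, $q=64$ and $L\lesssim1$ from Lemma 4.2. This gives
$$\|c^\top(\bar d_t-d)\|_{128}\lesssim\varepsilon\big\||A(g)|_d\big\|_{128}\lesssim\varepsilon|A^*|_d .\tag{4}$$
By (F1) again, $\chi=h_t/(d_a+d_{a'})$ satisfies $\|\chi-1\|_{128}\lesssim\varepsilon$. Since $h_t\ge d_s\chi$ for $s\in\{a,a'\}$, every source satisfies
$$|\Delta_s|\le|\bar d_{t,s}-d_s|+d_s|\chi-1|+\varepsilon g_s .$$
The first bound in (a) follows from (4) and Lemmas 4.1(b) and 4.2. The third follows from $y_s\ge\varepsilon g_s$.

If source 2 is light, then $\beta\le\sqrt2/W_1$. The remaining claims then hold with $\theta=0$.

Suppose that source 2 is heavy. Take $\theta=\Delta_1$, so that $\delta_1=0$, $\delta_2=\Delta_1+\Delta_2$, and $\delta_s=\Delta_s$ for $s\ge3$. The bounds for $\theta$ and for $s\ge3$ follow from (1). Because $d_2\le2b_1$, it remains to prove
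$$\|\Delta_1+\Delta_2\|_{64}\lesssim\varepsilon d_2,\qquad \|y_1\|_{64}+\|y_2\|_{64}\lesssim d_2 .$$

Let $\mathcal E$ be the event $\{a,a'\}=\{1,2\}$. The clipping map $\phi$ onto $[0,h_t]$ is 1-Lipschitz and satisfies $\phi(x)+\phi(h_t-x)=h_t$. Therefore, on $\mathcal E$,
$$|\Delta_1+\Delta_2|\le|\bar d_{t,1}+\bar d_{t,2}-d_1-d_2|+4d_2|\chi-1|+\varepsilon(g_1+g_2),$$
and $y_s\le2d_2\chi+g_s$ for $s=1,2$. By (4) and Lemma 4.1(b), both required bounds hold on $\mathcal E$. On its complement, Hölder's inequality and Lemma 4.2 give, for $s=1,2$,
$$\|\Delta_s\mathbb I_{\mathcal E^c}\|_{64}\lesssim\varepsilon(d_2+\beta)(W_2/w_2)^{1/2}\le2\varepsilon d_2 .\qquad∎$$

The exceptional direction turns out to be harmless.

**Lemma 4.5.** *For all $c$ and all $t\ge0$, $\ \mathbb E|A(y^{(t)})-A^*|_d^2\lesssim|A^*|_d^2/(t+1)$.*

*Proof.* For $t=0$, use Lemmas 4.2 and 4.3. For $t\ge1$, keep the notation of Lemma 4.4, and put $A=A(y)$ and $H=A-A^*\in\mathcal A_0$.

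A contrast $x$ satisfies $|x_1|,|x_2|\le\sqrt{W_1}|x|_d$ and $|x_1+x_2|\le\sqrt{W_2}|x|_d$. Hence, for contrasts $x,x'$,
$$|\theta(x_1x_1'-x_2x_2')|=|\theta|\,\big|x_1(x_1'+x_2')-(x_1+x_2)x_2'\big|\le\eta\,|x|_b|x'|_b ,$$
where $\eta=2|\theta|/\beta$.

Let $B=\operatorname{diag}(b)$ and $G=\operatorname{diag}(d_i/b_i)\preceq I$. By the last display, there is a symmetric $M$ of operator norm at most $\eta$ such that $\operatorname{diag}(y)$ agrees, as a bilinear form on contrasts, with
$$B^{1/2}(G+X)B^{1/2},\qquad X=\operatorname{diag}(\delta_i/b_i)+M .$$
Put $\tilde A=B^{1/2}AB^{1/2}$ and $\tilde H=B^{1/2}HB^{1/2}$. All rows and columns of $A$ and $H$ are contrasts. By Lemma 3.1, $\langle A^*,H\rangle_d=\langle A,H\rangle_y=0$. Therefore
$$|H|_d^2=\langle A,H\rangle_d-\langle A,H\rangle_y=-\operatorname{tr}\big(\tilde H(X\tilde AG+G\tilde AX+X\tilde AX)\big).$$

Let $\xi_i=\eta+|\delta_i|/b_i$, so that $\|\xi_i\|_{64}\lesssim\varepsilon$. Expanding $X$ into its two parts gives
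$$|X\tilde A|_F^2\le4\sum_i\xi_i^2T_i(A),\qquad |X\tilde AX|_F^2\le16\sum_i\xi_i^4T_i(A).$$
Cauchy–Schwarz and Lemma 4.1(a) now give, with an absolute constant $C_0\ge1$,
$$|H|_b^2\le C_0\sum_i(\xi_i^2+\xi_i^4)T_i(A).$$

If $\xi_i^2\le1/(8C_0)$, the $i$-th term on the right is at most $4C_0\xi_i^2T_i(A^*)+T_i(H)/2$. Otherwise, $\xi_i^2+\xi_i^4\lesssim\xi_i^8$. Absorbing the terms $T_i(H)/2$ into the left side yields
$$|H|_b^2\lesssim\sum_i\xi_i^2T_i(A^*)+\sum_i\xi_i^8T_i(A).$$
The first sum has expectation $\lesssim\varepsilon^2|A^*|_d^2$. For the second, use Lemma 4.3 with $q=1$, $z_i=\xi_i^8$ and $L\lesssim1/\varepsilon$. Its expectation is $\lesssim\varepsilon^{-6}\varepsilon^8|A^*|_d^2$. ∎

We can now prove the main result.

**Theorem 4.6.** *Under Assumption A, Algorithm 1 has the following properties for every truth sequence.*

*(a) For every $n\ge1$, $\mathbb E\hat d_n=d$ and*
$$\frac Vn\preceq\operatorname{Cov}(\hat d_n)\preceq\Big(1+\frac{C\log(2n)}n\Big)\frac Vn .$$

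*(b) For every $n\ge1$ and $c\ne0$, the Kolmogorov distance between $\sqrt n\,c^\top(\hat d_n-d)/\sqrt{c^\top Vc}$ and $N(0,1)$ is at most $C(\log(2n)/n)^{1/3}$.*

*(c) For every $n\ge1$, every $s$ and $0<x\le1$,*
$$\Pr\big(|\hat w_{n,s}/w_s-1|>x\big)\le\frac C{nx^2}\Big(1+\frac{w_s^2}{W_1W_2}\Big).$$

*(d) For fixed sources, as $n\to\infty$,*
$$\sqrt n(\hat w_n-w)\xrightarrow{d}N\big(0,\operatorname{diag}(w_s^2)\,V\operatorname{diag}(w_s^2)\big).$$

*Proof.* Let $H_t=A(y^{(t)})-A^*$, which depends only on the errors up to item $t$. By Lemma 3.1,
$$n\,c^\top(\hat d_n-d)=\sum_{t=1}^n(e_t^\top A^*e_t-c^\top d)+\sum_{t=1}^ne_t^\top H_{t-1}e_t\tag{5}$$
is a centered martingale with variance $n\,c^\top Vc+2\sum_{t=0}^{n-1}\mathbb E|H_t|_d^2$. By Lemmas 4.5 and 4.1(c), the last sum is $\lesssim\log(2n)\,c^\top Vc$. This proves (a).

Divide (5) by $\sqrt{n\,c^\top Vc}$. The first sum has i.i.d. terms, whose standardized third absolute moments are bounded by (F1) and Lemma 4.1(c). The second sum has second moment $\lesssim\log(2n)/n$. For any $x>0$, the Berry–Esseen and Chebyshev inequalities bound the distance in (b) by
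$$C\Big(n^{-1/2}+x+\frac{\log(2n)}{nx^2}\Big).$$
Choosing $x^3=\log(2n)/n$ proves (b).

The event in (c) implies $|\hat d_{n,s}/d_s-1|>x/2$. Apply Chebyshev's inequality, (a) and Lemma 4.1(c). Part (d) follows from (b), the Cramér–Wold device and the delta method. ∎

In (d), the first term of (2) gives exactly the known-truth covariance of [1], per item. The second term is the price of not knowing the truths. For example, $S$ Gaussian sources of variance 1 have
$$V_{ss}=2+\frac{2(2S-3)}{(S-1)(S-2)}.$$
By (c), any given source other than the best two has its weight learned to relative error $x$ from $O(x^{-2})$ items at fixed confidence, whatever the other sources are.

A standard information calculation shows that this price is unavoidable.

**Theorem 4.7.** *Suppose that the errors are Gaussian, and consider estimators of $c^\top d$ from $n$ items, with no memory restriction.*

*(a) If the estimator is unbiased for all $d$ and all truths, then at every $d$ the supremum over truths of its mean squared error is at least $c^\top Vc/n$.*

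*(b) For arbitrary estimators, the supremum of the mean squared error over truths and over any fixed neighborhood of $d$ is at least $(1-o(1))\,c^\top Vc/n$ as $n\to\infty$.*

*Proof.* Let $D=\operatorname{diag}(d)$ and $P=D^{-1}-ww^\top/W$, and let $\circ$ denote the entrywise product. We first show that $V=2(P\circ P)^{-1}$.

For $\mu\in\mathbb R^S$, the matrix $A=P\operatorname{diag}(\mu)P$ lies in $\mathcal A_{c'}$, where $c'=(P\circ P)\mu$. Since $PD$ fixes contrasts, $\langle A,H\rangle_d=\sum_i\mu_iH_{ii}$ for every symmetric $H$ with zero row sums. Thus $A$ is the minimizer $A^*$ for $c'$, and for Gaussian errors
$$c'^\top Vc'=2|A|_d^2=2\mu^\top(P\circ P)\mu .$$
If $c'=0$, then $A=0$. This forces $\mu_i+\mu_j=0$ for all $i\neq j$, so $\mu=0$. Hence $P\circ P$ is invertible, and the identity follows.

For $c\ne0$, let $\gamma=Vc/\sqrt{c^\top Vc}$. Consider variances $d+\theta\gamma$ and i.i.d. $N(0,\kappa^2)$ truths. An item then has covariance $\Sigma=\operatorname{diag}(d+\theta\gamma)+\kappa^2\mathbf 1\mathbf 1^\top$, and its Fisher information for $\theta$ is $\frac12\gamma^\top(\Sigma^{-1}\circ\Sigma^{-1})\gamma$. As $\kappa\to\infty$, this converges uniformly near $\theta=0$ to a continuous function $I(\theta)$ with $I(0)=1$. The target has derivative $\sqrt{c^\top Vc}$ in $\theta$.

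For (a), we may assume that the supremum is finite. The estimator is then square integrable in the mixture at $\theta=0$, and hence integrable and unbiased for small $\theta$. Apply the Cramér–Rao inequality and let $\kappa\to\infty$.

For (b), the van Trees inequality [9], with the cosine-squared prior on $[-\rho,\rho]$, gives the lower bound
$$\frac{c^\top Vc}{n\max_{|\theta|\le\rho}I(\theta)+\pi^2/\rho^2}.$$
Let $n\to\infty$ and then $\rho\to0$. ∎

Counting the $4k$ warm-up items changes the comparison with Theorem 4.6 only by a factor $1+O(1/n)$.

Finally, we turn to the truths. The average with known weights has mean squared error $1/W$.

**Theorem 4.8.** *(a) Under Assumption A, for every $t\ge1$,*
$$\mathbb E(\hat v_{t+1}-v^*_{t+1})^2\le\frac1W+C\min\Big\{\frac1{tW_2},\frac1{W_1}\Big\}.$$

*(b) Let $S\ge3$ and $\Omega_1\ge2\Omega_2>0$. For any estimator of the last truth from $t$ items, there is a Gaussian instance with $W_2=\Omega_2$ and $W_1\in[\frac23\Omega_1,\frac32\Omega_1]$ on which its mean squared error is at least*
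$$\frac1W+c_0\min\Big\{\frac1{tW_2},\frac1{W_1}\Big\},$$
*where $c_0>0$ is absolute.*

*Proof.* (a) Use the notation of Lemma 4.4. Let $p=u/U$ and $x=p-w/W$. The mean squared error is $\mathbb E|p|_d^2=1/W+\mathbb E|x|_d^2$. The vector $x$ is a contrast, and both $d_iw_i$ and $y_ip_i$ are constant in $i$. Hence $|x|_d^2=-\sum_ix_i\Delta_ip_i$, and Lemma 4.1(a) gives
$$|x|_d^2\le3\sum_i\Delta_i^2p_i^2/b_i .$$
By (1), each heavy source contributes $\lesssim\varepsilon^2\beta^2W_1=\varepsilon^2/W_2$ in expectation.

For a light source, $\|\Delta_i\|_{128}\lesssim\varepsilon d_i$. The inequality $d_i/y_i\le2+2(|\Delta_i|/d_i)(b_i/y_i)$ then gives $\|u_i\|_8\lesssim w_i$. Also $1/U\le W_2^{-2}\sum_{j\ge3}w_j^2y_j$, so $\|1/U\|_8\lesssim1/W_2$. This source therefore contributes $\lesssim\varepsilon^2w_i/W_2^2$. The light sources have total weight at most $3W_2$, which proves the bound $C/(tW_2)$.

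If source 2 is light, then $1/(tW_2)\le2/W_1$ and we are done. Otherwise, $p_i\le u_iy_2$ gives
$$\mathbb E|p|_d^2\le d_2+\sum_{i\ge3}d_i\,\mathbb E[u_i^2y_2^2]\lesssim d_2+W_2d_2^2\lesssim1/W_1 .$$

(b) Let $\theta^2=\min\{1/4,\ \Omega_1/(100t\Omega_2)\}$. Give sources 1 and 2 the variances $(1\mp\theta)/\Omega_1$ and $(1\pm\theta)/\Omega_1$, and give every other source weight $\Omega_2/(S-2)$. Both instances meet the constraints and have the same $W<4\Omega_1$. Their top two weights differ by $\omega=2\theta\Omega_1/(1-\theta^2)\le\theta W$.

Draw the truths independently from $N(0,\kappa^2)$. As $\kappa\to\infty$, the Kullback–Leibler divergence per item tends to
$$\frac\theta{\Omega_1}|P_{11}-P_{22}|=\frac{\theta\omega\Omega_2}{\Omega_1W}\le\frac{\theta^2\Omega_2}{\Omega_1}.$$
For large $\kappa$, Pinsker's inequality bounds the total variation distance between the two data laws by $0.1$.

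In each instance, the Bayes risk is $1/(W+\kappa^{-2})$ plus the mean squared distance of the estimator from the posterior mean. The two posterior means differ by
$$\frac{\omega|v_t^1-v_t^2|}{W+\kappa^{-2}}\ge\frac\theta2|v_t^1-v_t^2| .$$
Under both laws, $(v_t^1-v_t^2)^2\ge2/\Omega_1$ with probability above $0.3$. The two mean squared distances therefore sum to at least $(0.3-0.1)\,\theta^2/(4\Omega_1)$. For sufficiently large $\kappa$, one of the instances and some truth sequence give excess error at least $\theta^2/(50\Omega_1)$. ∎

## 5. RELATED WORK

Estimating the precision of instruments without a reference goes back to Grubbs [2]. Meir et al. [10] fit $d_i+d_j$ to pairwise distances by unweighted least squares, and prove consistency results for proximity-based truth discovery. Our step $F_y$ is Rao's MINQUE [3], whose unweighted version is studied in high-dimensional regression by Dobriban et al. [11]. Anderson [4] showed that inserting a consistent pilot gives asymptotic efficiency for Gaussian linear covariance models. Cappé and Moulines [12] give limit theorems for online EM.

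Thus neither the unbiased step nor efficiency at a fixed parameter is new. The contribution here is efficiency in finite samples, uniformly in $S$ and $d$, including cases in which the pilot is still inaccurate.

In entangled mean estimation, Chierichetti et al. [13] use pairwise distances to obtain error $O(W_1^{-1/2})$ from $\Omega(\log S)$ Gaussian items, with high probability. Compton and Valiant [14] obtain this rate, up to logarithmic factors, from only two items. Our warm-up borrows the idea of locating good sources by proximity from this literature. It needs many more items than [14], but Theorem 4.8 then reaches the full known-weight error $1/W$, with leading constant one and a remainder of optimal order.

Other guarantees concern different models. Xiao et al. [15] analyze EM for truth discovery in a Gaussian mixture with source biases. Bonald and Combes [16] and Mazzetto et al. [17] treat streams of binary labels, including drifting accuracies. Lee et al. [18] learn inverse-variance weights when judges can be queried repeatedly.

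## 6. CONCLUSIONS

With at least three independent Gaussian sources, error variances can be estimated without bias, in one pass and without ground truth, within a factor $1+O(\log(2n)/n)$ of the Cramér–Rao bound. The factor depends neither on the number of sources nor on how unequal they are. The same covariance guarantee, with $V$ given by (2), holds throughout Assumption A. The results are theoretical and the constants are large. Missing claims, dependent sources and drifting reliabilities are not covered.
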